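# The production cost of learning in replicator systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Piñero et al. showed that the productivity of replicators in a fluctuating flow reactor obeys an information-theoretic bound, reached by a strategy tuned to the statistics of the environment. We determine how closely a system can approach this bound if it must learn that strategy. We work in their limit of long growth phases, with $n$ replicators that each win in one environment, and assume that one winner leaves less unused reactant than all the others. For Markov environments of any fixed order $k$, we compute the minimax production lost over a known number $T$ of cycles. It equals

$$Kn^k\big[\ln T-(1+k-k/n)\ln\ln T\big]+C+o(1),$$

with explicit constants $K$ and $C$. The negative $\ln\ln T$ term is absent from the corresponding laws of Kelly gambling and universal coding. We also construct a mass-action network that learns by depositing a trace of leftover reactant on the reactor wall. For uncorrelated environments, and in a limit of separated timescales and small deposits, its worst-case cost is within $O(\ln\ln T)$ of the optimum.

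## Introduction

A population can benefit from the regularities of its environment only if they are reflected in its own organization. When the regularities are not built in, they have to be acquired from experience, and performance suffers in the meantime.

Piñero, Sowinski, Ghoshal, Frank and Kolchinsky [1] quantified the benefit for simple replicators in a flow reactor. The proportions of the replicators at the start of a growth phase act as a bet on the coming environment. The best bet differs from Kelly's proportional bet [2], because errors about slow replicators cost more than errors about fast ones. Their analysis treats fixed strategies. They leave open the case of a system that adapts its strategy by an internal mechanism, and the use of memories longer than one environment.

Here we find the cost of such adaptation for every fixed memory length. We prove a lower bound that holds for any internal mechanism, and construct a learner that meets it up to a vanishing error. For Kelly gambling, laws of this precision are classical [3–7]. They do not apply here, because the unequal costs prevent the total loss from being the logarithm of a probability. The results we know for more general losses [8–10] do not resolve terms below $\ln T$.

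Unequal costs change the form of the answer. The hardest environments are nearly constant: each slow replicator wins with probability of order $1/\ln T$. This produces a $\ln\ln T$ term, whose coefficient counts the slow winners in the histories that the system remembers.

We then show that simple chemistry can do most of the learning, and apply the results to the photocatalytic replicators [11] modeled in Ref. [1].

## Results

### Theoretical results

The main symbols are listed below. Proofs are in the Methods.

| Quantity | Symbol |
|---|---|
| Number of replicators | $n=m+1\ge2$ |
| Number of cycles, and its logarithm | $T$, $L=\ln T$ |
| Memory length | $k\ge0$ |
| Weight of replicator $r$ | $w_r=\phi_r/\eta_r$ |
| Relative excess weight | $\sigma_r=w_r/w_0-1$ |
| Half the total weight of the slow replicators | $K=\frac12\sum_{r\ge1}w_r$ |

#### Setup

We use the model of Ref. [1]. Replicators with concentrations $x_0,\dots,x_m$ and total $X$ grow on a reactant with concentration $a$, supplied at concentration $\mu$. Each cycle has a closed (inactive) phase and an open (active) phase. As in the application of Ref. [1], environments correspond one-to-one to winning replicators, so we label each environment by its winner $r$.

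Let $\phi_r$ be the dilution rate in environment $r$, $\eta_r$ the winner's rate constant, and $\mathcal P_r^*$ the steady-state productivity. Ref. [1] shows that the production in an active phase of length $\tau$ is

$$\tau\mathcal P=\tau\mathcal P_r^*+(1-e^{-\phi_r\tau})\,[a(0)+X(0)-\mu]+w_r\ln\frac{x_r(0)}{x_r(\tau)}.\tag{1}$$

We adopt the two simplifications made there. First, $a(0)+X(0)=\mu$. Second, each active phase is long enough to reach the steady state $a=w_r$, $x_r=\mu-w_r>0$. This limit is taken before $T\to\infty$. We also set $X(0)=\mu$, which is the most productive choice.

Production then depends on the *bet* $q_r=x_r(0)/X(0)$ only through the loss $-w_r\ln q_r$.

Throughout, we assume that the smallest weight is unique:

$$0<w_0<w_r\qquad(r=1,\dots,m).\tag{2}$$

With a common dilution rate, replicator $0$ is the fastest of the winners. We call the others *slow*.

#### Learners and their cost

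Let $r_1,\dots,r_T$ be the successive winners. A *learner* chooses its bet $q^{(t)}$ as any function of $r_1,\dots,r_{t-1}$. It may know $T$ and the weights, and may use internal randomness independent of the environment. Its loss is

$$\mathcal L=-\sum_{t=1}^T w_{r_t}\ln q^{(t)}_{r_t}.$$

The *context* of cycle $t$ is the word $y_t=r_{t-k}\cdots r_{t-1}$, with $r_t=0$ for $t\le0$. A *fixed strategy* bets $q_{r|y}$ in context $y$, and we write $\mathcal L(q)$ for its loss. If the winners form a Markov chain of order $k$ with transition probabilities $p_{r|y}$, the optimal strategy of Ref. [1] is

$$\pi_{r|y}=\frac{w_rp_{r|y}}{\bar w_y},\qquad \bar w_y=\sum_jw_jp_{j|y}.$$

We measure the cost of learning by the minimax *shortfall* and the minimax *regret*:

$$\mathcal S_T=\inf_{\text{learners}}\ \sup_p\ \mathbb E_p\big[\mathcal L-\mathcal L(\pi)\big],$$

$$\mathcal R_T=\inf_{\text{learners}}\ \max_{r_1,\dots,r_T}\ \big[\mathbb E\mathcal L-\min_q\mathcal L(q)\big].$$

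The shortfall compares the learner with a reactor that uses $\pi$ from the start. The regret makes no statistical assumption, and its expectation is over internal randomness only.

#### The cost of learning

If the context $y$ begins with exactly $j$ zeros, put $d_y=(n^j-1)/(n-1)$. For $r\ge1$, define

$$\alpha_{yr}=\frac12+\frac{Kd_y}{w_r},\qquad \beta_r=\frac{\sigma_r\ln T}{2},$$

and let

$$F_T=\sum_y\sum_{r=1}^m w_r\ln\left[\sqrt{\frac T2}\;\frac{\Gamma(\alpha_{yr})}{\Gamma(1/2)}\;\beta_r^{-\alpha_{yr}}\right].\tag{3}$$

**Theorem 1.** *Fix $n\ge2$, $k\ge0$ and weights satisfying (2). As $T\to\infty$,*

$$\mathcal R_T=F_T+o(1),\qquad \mathcal S_T=F_T-Kn^k+o(1).$$

*Moreover, with a constant that does not depend on $T$,*

$$F_T=Kn^k\Big[\ln T-\Big(1+k\,\frac{n-1}{n}\Big)\ln\ln T\Big]+\mathrm{const}.\tag{4}$$

For uncorrelated environments ($k=0$), this sharpens the no-side-information bound $\mathscr P_0$ of Ref. [1]. Suppose that each cycle lasts a time $t_c$. For every learner there is a distribution $p$, depending on $T$, under which

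$$\langle\mathcal P\rangle\le\mathscr P_0-\frac1{Tt_c}\left[\sum_{r=1}^m\frac{\phi_r}{2\eta_r}\ln\frac{T}{e\,\sigma_r\ln T}-o(1)\right].$$

No positive constant can be added inside the bracket.

The following heuristic, which is not used in the proof, explains Eq. (4). Estimating $p$ from the past costs about $\frac1{2t}\sum_rw_r(1-\pi_r)$ in cycle $t$. The total is about

$$\Big[K-\frac12\sum_r(w_r-w_0)\pi_r\Big]\ln T,$$

which is largest when slow winners are rare. However, a learner that knows them to be rare has less to learn. The two effects balance at $p_r\sim1/\ln T$. A context with $h$ slow winners is then visited only about $T/(\ln T)^h$ times, which accounts for the dependence on $k$.

#### A reaction network that learns

A learner must count each environment with weight $w_r$. This weight is physically available: it is the concentration of reactant left at the end of the active phase.

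Let $D_0,\dots,D_m$ be wall-bound species that are not washed out. Suppose that the following reactions run during inactive phases only:

$$A+X_r\xrightarrow{(1-\chi)\kappa_1}2X_r,\qquad A+X_r\xrightarrow{\chi\kappa_1}X_r+D_r,\qquad X_i+D_r\xrightarrow{\kappa_2}X_r+D_r.$$

The first is autocatalysis on the leftover reactant. The second is a rare side reaction that fixes the product to the wall. The third is exchange templated by the deposit. No rate constant depends on the replicator type.

Writing $\chi z_r$ for the amount of $D_r$ and $Z=\sum_rz_r$, mass action gives

$$\dot a=-\kappa_1aX,\qquad \dot z_r=\kappa_1ax_r,\qquad \dot x_r=(1-\chi)\kappa_1ax_r+\chi\kappa_2(z_rX-x_rZ).$$

After environment $r$, only replicator $r$ is in solution and $a=w_r$. As $\kappa_1\to\infty$, the reactant is consumed before any exchange occurs, so $z_r$ increases by $w_r$. The proportions $x_j/X$ then relax to $z_j/Z$ at rate $\chi\kappa_2Z$. In the limit of long inactive phases, the network therefore follows the *deposit rule*:

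$$\text{bet } q_j=z_j/Z;\qquad\text{if } r \text{ wins, add } w_r \text{ to } z_r.$$

By Eq. (1), the mass lost to the wall costs $O(\chi T)$ in production. This vanishes as $\chi\to0$ at fixed $T$.

**Proposition 2.** *Let $k=0$, and fix an initial deposit with $0<z_r\le w_r/2$ for all $r$. On every sequence of $T$ winners, the deposit rule has regret at most $K\ln T+O(1)$. Its worst-case regret thus exceeds $\mathcal R_T$ by at most $K\ln\ln T+O(1)$.*

### Application to a real-world system

In the photocatalytic model of Ref. [1], $\phi=5$. The trimer wins in strong light with $\eta=11.2$, and the hexamer wins in weak light with $\eta=2.88$. Hence $w_0\approx0.446$, $w_1\approx1.736$ and $K\approx0.868$. Theorem 1 gives the following costs, with rounded constants.

| Memory length | $\mathcal S_T/K$, up to $o(1)$ |
|---|---|
| $0$ | $\ln T-\ln\ln T-2.06$ |
| $1$ | $2\ln T-3\ln\ln T-5.63$ |
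| $2$ | $4\ln T-8\ln\ln T-12.00$ |

Our error estimates decay very slowly, so these expressions are not predictions for short experiments.

Selection inside one reactor does not replace learning. Suppose that finitely many networks with fixed bets $q^i$ share the reactor. Each has its own copies of the replicators, with the same growth rates, and inactive phases preserve the networks' shares. Environment $r$ then multiplies the share of network $i$ by a factor proportional to $q_r^i$, whatever the value of $w_r$.

In uncorrelated environments, Kelly's bet $q=p$ therefore takes over if it is present, as in market selection [12]. It loses $\bar wD(\pi\Vert p)$ per cycle indefinitely. For the weak-light probability $0.65$ used in Ref. [1], $D(\pi\Vert p)\approx0.136$ nats. This is about the whole value of memory in the correlated example studied there. The regret per cycle of the deposit rule, in contrast, is at most $O(\ln T/T)$.

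## Discussion

We determined, up to a vanishing error, how much production a replicator system must give up in the worst case when it has to learn its strategy.

The closest earlier results concern equal weights, where the problem is universal coding. There, the minimax regret is given by Shtarkov's sum [3]. Its expansion, and that of the expected version, consist of a multiple of $\ln T$ and a constant. These were found by Clarke and Barron [4] and Xie and Barron [5], with extensions to Markov chains in Refs. [6,7]. Despons, Peliti and Lacoste [13] studied the logarithmic cost of learning in Kelly's model with biological adaptation in mind. McGee et al. [14] related regret to substitutional load.

For general losses, aggregation gives logarithmic upper bounds [8,10], and Yamanishi [9] obtained minimax results up to $o(\ln T)$ under regularity conditions. The contribution of Theorem 1 is the expansion below this order, with matching bounds for every memory length.

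Several ingredients are borrowed. The deposit rule is a weighted Krichevsky–Trofimov estimator [15], and resembles the transgenerational feedback of Xue and Leibler [16]. Mixing in smaller initial counts to handle the boundary of the simplex follows Ref. [5]. The Bayesian lower bound follows the pattern of Ref. [4], and comparison with the curvature of the logarithmic loss appears in Ref. [17]. The steps specific to this problem are the tilted rule of Lemma 2 and the prior concentrated at scale $1/\ln T$.

Some questions remain. The learner that attains Theorem 1 knows $T$, and we give no chemical realization of it. Our reaction network covers $k=0$ and uses irreversible exchange, whose free-energy cost we have not counted. We have also not treated ties for the smallest weight or incomplete relaxation.

## Methods

Constants in $O(\cdot)$ may depend on $n$, $k$, the weights and the fixed parameters $\alpha$, but not on $T$, $p$ or the sequence of winners. We take $T$ large. We write $\psi$ for the digamma function, $\lambda=\ln[\sqrt2\,\Gamma(1/2)]$ for the constant in Stirling's formula, and

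$$s_r=\frac{w_r-w_0}{2},\qquad G_r(\alpha)=w_r\Big[\frac L2-\lambda+\ln\Gamma(\alpha)-\alpha\ln\beta_r\Big].$$

Thus $\beta_r=s_rL/w_0$ and $F_T=\sum_y\sum_{r\ge1}G_r(\alpha_{yr})$.

### Contexts and derivation of Eq. (4)

Let $h(v)$ be the number of nonzero letters in a word $v$. Write a context as $x=0^{k-i}x_1\cdots x_i$, with $x_1\ne0$ if $i\ge1$. Its *path* consists of the transitions (context, winner) made when $x_1,\dots,x_i$ is read starting from $0^k$. It contains no transition out of $x$ itself. Let $\mathcal T(x)$ be the set of the $h(x)$ transitions on this path that have a slow winner.

Suppose that $y=0^jy'$ begins with exactly $j$ zeros, and let $r\ge1$. Then $(y,r)\in\mathcal T(x)$ exactly when $x_1\cdots x_i$ begins with $y'r$. Hence

$$\big|\{x:(y,r)\in\mathcal T(x)\}\big|=1+n+\dots+n^{j-1}=d_y.\tag{5}$$

It follows that

$$\sum_y\sum_{r\ge1}w_r\alpha_{yr}=K\sum_x[1+h(x)]=Kn^k(1+km/n),$$

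which proves Eq. (4).

### The deposit rule

We first work within a single context. For $z\in[0,\infty)^n$ with sum $Z$, put

$$\Phi(z)=Z\ln Z-\sum_rz_r\ln z_r=\min_q\Big(-\sum_rz_r\ln q_r\Big).$$

Consider a run of $M$ cycles in which $r$ wins $N_r$ times. The best fixed bet has loss $\Phi(\mathbf W)$, where $W_r=w_rN_r$. We write $W=\sum_rW_r$.

Let $\Lambda(u)=\ln\Gamma(u)-u\ln u+u$, so that $\Lambda(u)=\lambda-\frac12\ln u+O(1/u)$. For positive $z$, define

$$\begin{aligned}H(z)&=\Phi(z)-\sum_rw_r\Lambda(z_r/w_r)-\frac{w_0}2\ln Z\\&=Z\ln Z-Z-\frac{w_0}2\ln Z-\sum_r\big[w_r\ln\Gamma(z_r/w_r)+z_r\ln w_r\big].\end{aligned}$$

Let $\Delta_r$ denote the change in a function when $w_r$ is added to $z_r$. The last sum changes by exactly $w_r\ln z_r$. Expanding the other terms gives, for $Z$ bounded away from zero,

$$\frac{\Delta_rH}{w_r}=\ln\frac Z{z_r}+\frac{s_r}Z+O(Z^{-2}).\tag{6}$$

**Lemma 1.** *Started from $z_r=\alpha_rw_r>0$, the deposit rule has regret at most*

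$$K\ln(M+1)+\sum_{r=0}^mw_r\Big(\frac12-\alpha_r\Big)\ln\frac{N_r+1}{M+1}+O(1).$$

*Proof.* We have $s_r\ge0$, and $Z$ grows by at least $w_0$ per cycle. By Eq. (6), the loss is at most $H(z)+O(1)$, where $z_r=w_r(N_r+\alpha_r)$ is the final deposit. Now substitute

$$\Phi(z)=\Phi(\mathbf W)+\sum_r\alpha_rw_r\ln\frac{M+1}{N_r+1}+O(1),$$

together with $\Lambda(N_r+\alpha_r)=-\frac12\ln(N_r+1)+O(1)$ and $\ln Z=\ln(M+1)+O(1)$. ∎

Proposition 2 follows by taking all $\alpha_r\le1/2$ and comparing with Theorem 1.

### The tilted rule

Lemma 1 discards the term $s_r/Z$ in Eq. (6). The next rule uses it to pay for an early bias against slow replicators.

Fix $\alpha_1,\dots,\alpha_m>0$. Start from $z_0=b:=L^{3/4}$ and $z_r=\alpha_rw_r$ for $r\ge1$, and update $z$ as before. Put $c_0\equiv0$ and

$$c_r(Z)=s_r\Big(L-\frac L{\ln L}-\ln Z\Big)-\frac{L^{9/8}}Z\qquad(r\ge1).$$

The *tilted rule* bets

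$$q_r=\frac1Q\,\frac{z_r\,[1+c_r'(Z)]}{Z+c_r(Z)},$$

where $Q$ normalizes the bet. Set $\epsilon=\exp(-L^{1/8})$.

**Lemma 2.** *Consider a run of $M\le T$ cycles with $N_r\ge\epsilon T$ for all $r\ge0$. Put $\hat p_r=N_r/M$ and $\nu=1-\hat p_0$. The tilted rule has regret at most*

$$K\ln\frac MT+\sum_{r\ge1}\Big[G_r(\alpha_r)-w_r\Big(\alpha_r-\frac12\Big)\ln\hat p_r\Big]-\frac{\nu L}{(\ln L)^2}+o(1).$$

*Proof.* **One cycle.** On any run, $b\le Z=O(T)$, so $L^{9/8}\le Z^{3/2}$. Therefore

$$-s_r\ln Z\le c_r\le s_rL,\qquad c_r'=O(Z^{-1/2}),\qquad c_r''=O(Z^{-3/2}).$$

In particular, all bets are positive. For $f_r(Z)=\ln(1+c_r/Z)$, we obtain

$$f_r'=\frac{Zc_r'-c_r}{Z(Z+c_r)}=O(L/Z^2),$$

$$f_r''=\frac1{Z^2}-\frac{(1+c_r')^2}{(Z+c_r)^2}+\frac{c_r''}{Z+c_r}\ge-O(Z^{-5/2}).$$

Let $V(z)=\sum_jz_jf_j(Z)$. The second estimate gives

$$\frac{\Delta_rV}{w_r}\ge f_r(Z+w_r)+\sum_jz_jf_j'(Z)-O(Z^{-3/2}).\tag{7}$$

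Since $Q=1+\sum_jz_jf_j'(Z)$ and $\ln Q\le Q-1$,

$$-\ln q_r\le\ln\frac Z{z_r}+f_r(Z)-\ln(1+c_r')+\sum_jz_jf_j'(Z).\tag{8}$$

For $r\ge1$ we have $c_r'=L^{9/8}/Z^2-s_r/Z$, and so

$$-\ln(1+c_r')\le-c_r'+(c_r')^2\le\frac{s_r}Z-\frac{L^{9/8}}{2Z^2}.$$

The last term dominates $f_r(Z)-f_r(Z+w_r)=O(L/Z^2)$. Thus

$$f_r(Z)-\ln(1+c_r')\le f_r(Z+w_r)+\frac{s_r}Z.$$

This also holds for $r=0$, where both sides vanish. Combining it with Eqs. (6)–(8) gives

$$-w_r\ln q_r\le\Delta_r(H+V)+O(Z^{-3/2}).$$

The errors sum to $O(b^{-1/2})$. The total loss is therefore at most the increase of $H+V$, plus $o(1)$.

**Initial value.** Initially, $f_r=\ln(s_rL/b)+o(1)$ for $r\ge1$. On applying Stirling's formula to $\Gamma(b/w_0)$, all terms containing $b$ cancel, leaving

$$H+V=-w_0\lambda-\frac{w_0}2\ln w_0-\sum_{r\ge1}w_r\Big[\ln\Gamma(\alpha_r)-\alpha_r\ln\frac{s_rL}{w_r}\Big]+o(1).\tag{9}$$

**Final value.** Use the bet $W_r/W$ in the minimum defining $\Phi(z)$. We have $W=w_0M[1+O(\nu)]$. Also $-\ln\hat p_0=O(L^{1/8}\nu)$, as is seen by treating $\nu\le1/2$ and $\nu>1/2$ separately. Hence

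$$\Phi(z)\le\Phi(\mathbf W)+\sum_{r\ge1}\alpha_rw_r\ln\frac{w_0}{w_r\hat p_r}+O(L^{7/8}\nu).$$

Stirling's formula and $z_0\le Z$ give

$$H(z)-\Phi(z)\le-w_0\lambda-\frac{w_0}2\ln w_0+\sum_{r\ge1}w_r\Big(\frac12\ln N_r-\lambda\Big)+o(1).$$

Finally, $\ln Z\ge L-L^{1/8}-O(1)$, so $c_r\le-s_rL/(2\ln L)$. As $Z=O(M)$, there is a constant $c>0$ with

$$V(z)\le\sum_{r\ge1}\frac{z_rc_r}Z\le-\frac{c\,\nu L}{\ln L}.$$

This absorbs the term $O(L^{7/8}\nu)$. Adding the three estimates and subtracting Eq. (9) and $\Phi(\mathbf W)$ proves the lemma. ∎

### Upper bound on the regret

Let $N_{yr}$ count the cycles with context $y$ and winner $r$. Put $M_y=\sum_rN_{yr}$, $\hat p_{r|y}=N_{yr}/M_y$ and $\delta=(\ln L)^4/L$. Call a sequence *regular* if

- (a) $N_{yr}\ge\epsilon T$ for all $y,r$, and
- (b) $1-\hat p_{0|y}\le\delta$ for all $y$.

**Lemma 3.** *There is a deterministic learner whose regret is at most $F_T+o(1)$ on every sequence, and at most $F_T-\frac K4\ln L$ on every sequence that is not regular.*

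*Proof.* Consider three learners, each running a separate copy of its rule in every context:

1. the tilted rule with parameters $\alpha_{yr}$;
2. the tilted rule with all parameters equal to $1/2$;
3. the deposit rule with all parameters equal to $1/4$.

Give them weights $\omega_1=1-2/\ln L$ and $\omega_2=\omega_3=1/\ln L$. In each cycle, average their bets in proportion to $\omega_ie^{-\mathcal L_i/w_{\max}}$, where $\mathcal L_i$ is the loss so far. This is standard aggregation [8,18].

Because $u\mapsto u^{w_r/w_{\max}}$ is concave, induction on $t$ gives $e^{-\mathcal L/w_{\max}}\ge\sum_i\omega_ie^{-\mathcal L_i/w_{\max}}$. The combined learner thus loses at most $o(1)$ more than learner 1, and at most $O(\ln\ln L)$ more than learners 2 and 3.

**If (a) fails**, Lemma 1 and $K\ge w_0/4$ bound the regret of learner 3 in context $y$ by

$$KL+\frac{w_0}4\min_r\ln\frac{N_{yr}+1}{T+1}+O(1).$$

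Its total regret is at most $Kn^kL-\frac{w_0}4L^{1/8}+O(1)$, which suffices by Eq. (4).

**If (a) holds**, Lemma 2 bounds the regret of learner 2 by

$$F_T+K\sum_y\ln\frac{M_yL^{h(y)}}T-\frac L{(\ln L)^2}\sum_y(1-\hat p_{0|y})+O(1).\tag{10}$$

If (b) fails, this is at most $F_T+O(\ln L)-(\ln L)^2$, which again suffices.

**If the sequence is regular**, let $\#(v)$ count the occurrences of a word $v$ that end in cycles $1,\dots,T$. For words of length at most $k+1$,

$$\#(v)\le T\delta^{h(v)}.$$

This follows by induction on the length. Indeed, $\#(vr)$ is the sum of $N_{yr}$ over the contexts $y$ that end in $v$. The corresponding sum of $M_y$ is at most $T$, and is at most $\#(v)$ if $h(v)\ge1$. Condition (b) supplies a factor $\delta$ when $r\ge1$.

In particular, $M_y\le T\delta^{h(y)}$, so each logarithm in the first sum of Eq. (10) is at most $O(\ln\ln L)$. If some $M_y<TL^{-h(y)-1/2}$, then Eq. (10) is at most $F_T-\frac K2\ln L+O(\ln\ln L)$, and we are done.

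Otherwise, take a context $x\ne0^k$ and write $0x=yr$. Then $(y,r)$ is the last transition on the path of $x$, and

$$M_x\le\sum_{j=0}^m\#(jx)\le N_{yr}+mT\delta^{h(x)+1}=M_y\hat p_{r|y}+o(M_x).$$

Iterate along the path, using $\hat p_{0|y}\le1$ and $M_{0^k}\le T$. Summing over $x$ with Eq. (5) gives

$$\sum_x\ln\frac{M_x}T\le\sum_y\sum_{r\ge1}d_y\ln\hat p_{r|y}+o(1).$$

Now sum Lemma 2 over contexts for learner 1. Since $w_r(\alpha_{yr}-\frac12)=Kd_y$, the terms in $\ln\hat p_{r|y}$ cancel, and its regret is at most $F_T+o(1)$. ∎

### Upper bound on the shortfall

Let $\Xi=\mathcal L(\pi)-\min_q\mathcal L(q)\ge0$. The shortfall of a learner under $p$ is its expected regret minus $\mathbb E_p\Xi$.

Each $\xi_{yr}=N_{yr}-p_{r|y}M_y$ is the endpoint of a martingale with increments bounded by one. By Azuma's inequality, uniformly in $p$,

$$|\xi_{yr}|\le T^{0.6}\quad\text{for all }y,r\tag{11}$$

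with probability $1-O(e^{-T^{0.2}/2})$.

**Lemma 4.** *Let $p$ depend on $T$, and suppose that the sequence is regular with probability tending to one. Then $\liminf\mathbb E_p\Xi\ge Kn^k$. The same holds along subsequences of $T$.*

*Proof.* Regularity and Eq. (11) hold together with probability tending to one. This forces $\epsilon/2\le p_{r|y}\le2\delta$ for $r\ge1$.

We first show that $M_y$ concentrates, which is trivial for $k=0$. Let $P$ be the transition matrix of the contexts and $\zeta$ its stationary law. Equation (11) gives $\Vert\mathbf M-\mathbf MP\Vert_1=O(T^{0.6})$, and hence the same estimate with $P^k$. The matrix $P^k$ sends every context to $0^k$ with probability at least $1/2$, so it contracts vectors of sum zero by a factor $1/2$.

Thus $\Vert\mathbf M-T\zeta\Vert_1=O(T^{0.6})$. Together with (a), this shows that $M_y/(T\zeta_y)\to1$ in probability.

For $r\ge1$, the predictable variation of $\xi_{yr}$ is $p_{r|y}(1-p_{r|y})M_y$. Its ratio to the deterministic quantity $p_{r|y}T\zeta_y\to\infty$ tends to one in probability. Since the increments are bounded, the martingale central limit theorem [19] shows that $\xi_{yr}/\sqrt{p_{r|y}M_y}$ converges to a standard normal variable.

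Put $N'_{yr}=p_{r|y}\sum_jw_jN_{yj}/\bar w_y$. Then

$$\Xi=\sum_{y,r}w_r\Big[N_{yr}\ln\frac{N_{yr}}{N'_{yr}}-N_{yr}+N'_{yr}\Big],$$

and every bracket is nonnegative. For $r\ge1$, using $\sum_j\xi_{yj}=0$, we have

$$N'_{yr}-p_{r|y}M_y=O_P\big(p_{r|y}\sqrt{M_y}\big)=o_P\big(\sqrt{p_{r|y}M_y}\big).$$

By Taylor expansion, each bracket with $r\ge1$ converges in distribution to half the square of a standard normal variable. Fatou's lemma gives the claim. ∎

Now use the learner of Lemma 3, and let $p$ depend arbitrarily on $T$. Every subsequence has a further subsequence along which the probability of irregularity converges. If the limit is positive, the expected regret minus $F_T$ tends to $-\infty$. If it is zero, Lemma 4 applies. Hence

$$\mathcal S_T\le F_T-Kn^k+o(1).$$

### Lower bounds

#### A single binary choice

Fix $\alpha>0$ and a slow replicator, and write $w,\sigma,\beta$ for its parameters. Let $\theta\sim\mathrm{Beta}(\alpha,\beta)$, and observe independent trials with success probability $\theta$. Let $\mathbb E_j$ denote the posterior expectation after $j$ trials, and put $\bar\theta_j=\mathbb E_j\theta$. For $w_0\le\bar v\le w_{\max}$, define

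$$\varphi(\theta)=\min_{0\le u\le1}\big[-w\theta\ln u-\bar v(1-\theta)\ln(1-u)\big],\qquad \rho_j=\varphi(\bar\theta_j)-\mathbb E_j\varphi(\theta).$$

The bracket is affine in $\theta$. So $\rho_j$ is the smallest posterior expected excess loss of a bet made after $j$ trials, relative to the best bet given $\theta$.

**Lemma 5.** *We have $0\le\rho_j\le w_{\max}/(j+1)$. Uniformly in $\bar v$ and in $\sqrt T\le J\le T$,*

$$\sum_{j=0}^{J-1}\mathbb E\rho_j\ge w\Big[\frac12\ln\frac J\beta+\ln\Gamma(\alpha)-\lambda-\frac12-\Big(\alpha-\frac12\Big)\psi(\alpha)\Big]-o(1).$$

*Proof.* Differentiation gives

$$-\varphi''(\theta)=\frac{w\bar v}{\theta(1-\theta)\,[w\theta+\bar v(1-\theta)]}.$$

Since $w/\bar v\le1+\sigma$,

$$w\Big[\frac1{\theta(1-\theta)}-\frac\sigma{1-\theta}\Big]\le-\varphi''(\theta)\le\frac{w_{\max}}{\theta(1-\theta)}.$$

Let $\mathcal J_j(g)=\mathbb E_jg(\theta)-g(\bar\theta_j)$, which is nonnegative for convex $g$. With $g_2=(1-\theta)\ln(1-\theta)$ and $g_1=\theta\ln\theta+g_2$, we get

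$$w\big[\mathcal J_j(g_1)-\sigma\mathcal J_j(g_2)\big]\le\rho_j\le w_{\max}\mathcal J_j(g_1).\tag{12}$$

The posterior is $\mathrm{Beta}(u_j,u_j')$, where $u_j+u_j'=t_j:=\alpha+\beta+j$. The quantity $\mathcal J_j(g_1)$ is a mean Kullback–Leibler divergence between Bernoulli laws. Bounding it by the $\chi^2$ divergence gives $\mathcal J_j(g_1)\le1/(t_j+1)$, which proves the first claim.

Next, the inequality $\psi'(u+1)\ge1/u-1/(2u^2)$ gives

$$\mathcal J_j(g_2)=\frac{u_j'}{t_j}\int_{u_j'}^{t_j}\Big[\frac1u-\psi'(u+1)\Big]du\le\frac{\bar\theta_j}{2t_j}.$$

Since $\mathbb E\bar\theta_j\le\alpha/\beta$ and $\sum_{j<T}1/t_j\le L$,

$$\sigma\sum_{j<J}\mathbb E\mathcal J_j(g_2)\le\frac{\sigma\alpha L}{2\beta}=\alpha.\tag{13}$$

By the chain rule, $\sum_{j<J}\mathbb E\mathcal J_j(g_1)$ is the mutual information between $\theta$ and the first $J$ trials. It equals the prior differential entropy minus the mean posterior differential entropy. The prior entropy is

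$$\alpha+\ln\Gamma(\alpha)+(1-\alpha)\psi(\alpha)-\ln\beta+o(1).$$

The posterior variance is at most $\bar\theta_J/J$. By the Gaussian maximum-entropy bound, the mean posterior entropy is at most

$$\lambda+\frac12+\frac12\mathbb E\ln\bar\theta_J-\frac12\ln J.$$

From $\ln u-1/u\le\psi(u)\le\ln u$, we obtain $\ln\bar\theta_J\le\mathbb E_J\ln\theta+1/u_J$. Here $u_J\ge\alpha$, and $u_J\to\infty$ in probability because $\sqrt T\,\theta\to\infty$ in probability. Therefore

$$\mathbb E\ln\bar\theta_J\le\mathbb E\ln\theta+o(1)=\psi(\alpha)-\ln\beta+o(1).$$

Combining these estimates with Eqs. (12) and (13) proves the lemma. ∎

#### A least favorable prior

Draw independent variables $\theta_{yr}\sim\mathrm{Beta}(\alpha_{yr},\beta_r)$ for $r\ge1$. Put $\theta_{y0}=1$ and

$$p_{r|y}=\theta_{yr}\prod_{j>r}(1-\theta_{yj}).$$

Let $\mathcal G$ be the event that $L^{-4}\le\theta_{yr}\le(\ln L)^2/L$ for all $y$ and all $r\ge1$. The Beta densities are $O(L^\alpha\theta^{\alpha-1}e^{-(\beta-1)\theta})$ with $\alpha\ge1/2$. Hence $\mathcal G$ fails with probability $O(L^{-3/2})$. Define

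$$J_x=\Big\lfloor(1-L^{-1/2})\,T\prod_{(y,r)\in\mathcal T(x)}\max(\theta_{yr},L^{-4})\Big\rfloor.$$

Suppose that $\mathcal G$ and Eq. (11) hold. Slow winners then occur $O(T(\ln L)^2/L)$ times, so $M_{0^k}\ge T[1-O((\ln L)^2/L)]$. Whenever a transition $(y,r)$ leads to context $x$, we have $M_x\ge N_{yr}-1\ge p_{r|y}M_y-2T^{0.6}$. Following the path of $x$ gives

$$N_{x0}\ge\big[1-O((\ln L)^2/L)\big]\,T\prod_{(y,r)\in\mathcal T(x)}\theta_{yr}\ge J_x.\tag{14}$$

The same estimates show that all counts are at least $TL^{-O(1)}$ and that the sequence is regular.

Now fix any learner. We may condition on its internal randomness. We may also assume that its bets are positive, since otherwise its expected loss is infinite. Factor each bet as

$$q_r=\vartheta_r\prod_{j>r}(1-\vartheta_j),\qquad \vartheta_r=\frac{q_r}{q_0+\dots+q_r}.$$

For $r\ge1$, say that cycle $t$ *visits* $(y,r)$ if $y_t=y$ and $r_t\le r$. Charge the visit $-w_r\ln\vartheta_r$ if $r_t=r$, which we call a success, and $-w_{r_t}\ln(1-\vartheta_r)$ otherwise. These charges add up to the loss.

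Fix $(y,r)$ and condition on all parameters except $\theta_{yr}$. Four facts put us in the setting of Lemma 5.

1. Extend the sequence indefinitely. Successive visits are then independent trials with success probability $\theta_{yr}$, given that parameter.
2. The likelihood of the past and of a visit in the current cycle depends on $\theta_{yr}$ only through the earlier trials.
3. The mean weight on a failure is $\bar v=\sum_{j<r}w_jp_{j|y}/\sum_{j<r}p_{j|y}\in[w_0,w_{\max}]$. Neither $\bar v$ nor $J_y$ depends on $\theta_{yr}$.
4. The factor $\vartheta_r$ of the strategy $\pi$ is $w_r\theta_{yr}/[w_r\theta_{yr}+\bar v(1-\theta_{yr})]$, which attains the minimum defining $\varphi(\theta_{yr})$.

The expected excess charge at $(y,r)$ is therefore at least the expected sum of $\rho_j$ over the visits made by time $T$. There are at least $N_{y0}$ such visits. By Eq. (14), there are fewer than $J_y$ with probability $O(L^{-3/2})$. Since $0\le\sum_{j<T}\rho_j=O(L)$, the expected excess charge is at least $\mathbb E\sum_{j<J_y}\rho_j-o(1)$.

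Summing Lemma 5 over all $(y,r)$ gives

$$\begin{aligned}\mathbb E[\mathcal L-\mathcal L(\pi)]\ge{}&K\sum_y\mathbb E\ln J_y-Kn^k-o(1)\\&+\sum_y\sum_{r\ge1}w_r\Big[\ln\Gamma(\alpha_{yr})-\lambda-\frac12\ln\beta_r-\Big(\alpha_{yr}-\frac12\Big)\psi(\alpha_{yr})\Big].\end{aligned}$$

By Eq. (5) and $Kd_y=w_r(\alpha_{yr}-\frac12)$,

$$K\sum_y\mathbb E\ln J_y\ge Kn^kL+\sum_y\sum_{r\ge1}w_r\Big(\alpha_{yr}-\frac12\Big)\big[\psi(\alpha_{yr})-\ln\beta_r\big]-o(1).$$

The digamma terms cancel. Uniformly over learners,

$$\mathbb E[\mathcal L-\mathcal L(\pi)]\ge F_T-Kn^k-o(1).\tag{15}$$

A supremum over $p$ is at least an average over $p$, so this is the lower bound on $\mathcal S_T$.

Finally, uniformly over parameters in $\mathcal G$, the sequence is regular with probability tending to one. Applying Lemma 4 to parameters that nearly minimize $\mathbb E_p\Xi$ over $\mathcal G$, and using $\Xi\ge0$ elsewhere, gives $\mathbb E\Xi\ge Kn^k-o(1)$. Adding this to Eq. (15) shows that every learner has mean regret at least $F_T-o(1)$. Hence $\mathcal R_T\ge F_T-o(1)$, which completes the proof of Theorem 1. ∎
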